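# Limits on the stability and accuracy of seriation with partial supervision and feature selection

Claude

*Autonomous unpublished manuscript*

**Abstract** Spectral ordering can be stabilized by mixing an expert ordering into the Laplacian and by discarding noisy features. We determine how much stability any method can guarantee in the worst case, when the expert is not assumed to agree with the data. Stability is the root mean square Spearman correlation between two independent runs on bootstrap resamples of the features. Accuracy is the expected regret in the normalized 2-SUM objective. For $n$ objects and any sufficiently large number of features, we prove that an algorithm with regret at most $t$ on all binary data matrices has stability at most $t+O(1/\sqrt{\log n})$ on some matrix. A coin toss between the expert ordering and an optimal ordering attains $t$, so the trade-off is asymptotically exact. In the same setting, every algorithm that approximates 2-SUM within a factor $o(n^2)$, or minimum linear arrangement within $o(n)$, has worst-case stability tending to zero. Both thresholds are optimal, since a fixed ordering achieves the factors $n^2$ and $n$.

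**Keywords** Spectral ordering · Seriation · Partial supervision · Bootstrap · Lower bounds · Borsuk–Ulam theorem

## 1 Introduction

In this paper we ask how stable an ordering algorithm can be if it must also fit the data. We call an algorithm stable if two runs on independent bootstrap resamples of the features return correlated orderings.

The question comes from the work of Mavroeidis and Bingham [18], who order fossil sites by the mammal genera found in them. They stabilize spectral ordering with two tools: an expert ordering of the sites is mixed into the Laplacian, and the genera that vary most under resampling are removed. With enough weight on the expert, their method has an eigengap on every data set. At that weight, however, it may disregard the data (Sect. 3).

One could hope that a better method would avoid this price. Data that admit many good orderings leave much freedom, and the expert ordering seems to offer a consistent way of choosing among them. The freedom grows further if we accept a large approximation factor.

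We show that no such method exists. Our bounds apply to all algorithms, spectral or not, with any fixed supervision, any feature selection and unlimited running time. They concern the worst case over data matrices with $n$ objects and sufficiently many features, and two runs that do not share randomness. There are two main conclusions:

- An algorithm with regret at most $t$ cannot guarantee stability above $t+O(1/\sqrt{\log n})$. Stability $t$ is guaranteed by returning the expert ordering with probability $t$ and an optimal ordering otherwise.
- An algorithm that guarantees any fixed positive stability has approximation ratio $\Omega(n^2)$ for 2-SUM. Up to a constant, this is the ratio of an algorithm that never reads its input.

Both follow from an inequality that holds for every number of features, when these are sampled independently from a distribution that we construct. That distribution is noise-free: in a suitable ordering, each of its features occupies a short interval.

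## 2 Distance based ordering

The objects are $[n]=\{1,\dots,n\}$, with $n\ge2$, and an ordering is a permutation $r$ of $[n]$. A *data matrix* is a matrix $X\in\{0,1\}^{m\times n}$ with no zero row. Its rows are the features, which we identify with nonempty sets $F\subseteq[n]$. Let $\mathcal P$ be the simplex of probability distributions on these sets, and let $\mu_X\in\mathcal P$ be the empirical distribution of the rows of $X$.

For $\mu\in\mathcal P$ define the similarities, degrees and volume by
$$W_\mu=(w_{ij})=\sum_F\mu(F)\,\mathbf 1_F\mathbf 1_F^{\mathrm T},\qquad d_i=\sum_jw_{ij},\qquad \mathrm{vol}=\sum_id_i .$$
Thus $W_{\mu_X}=X^{\mathrm T}X/m$. If $D=\mathrm{diag}(d_i)$ is invertible, we put $L_\mu=D^{-1/2}W_\mu D^{-1/2}$, which is the normalized Laplacian in the convention of [18]. The all-ones vector is denoted by $e$.

For $p\ge1$ the $p$-SUM objective [12] is
$$\mathrm{cost}_p(r,\mu)=\frac1{\mathrm{vol}}\sum_{i,j}w_{ij}\,|r(i)-r(j)|^p .$$
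The case $p=1$ is minimum linear arrangement, and $p=2$ is the objective of [18]. Its normalized form is the *loss*
$$\ell(r,\mu)=\frac{\sum_{i,j}w_{ij}(r(i)-r(j))^2}{\sum_{i,j}(d_id_j/\mathrm{vol})(r(i)-r(j))^2},$$
which we set to $0$ if the denominator vanishes. The Cauchy–Schwarz inequality $(r^{\mathrm T}W_\mu e)^2\le \mathrm{vol}\cdot r^{\mathrm T}W_\mu r$ shows that $0\le\ell\le1$. For positive degrees, $1-\ell$ is the Rayleigh quotient of $L_\mu$ at $D^{1/2}(r-\bar re)$, where $\bar r$ is the degree-weighted mean of $r$. This is the quantity that spectral ordering relaxes [9].

Let $\hat r$ be the unit vector in the direction of $r-\frac{n+1}2e$. It satisfies $\|\hat r\|_\infty^2\le3/n$, and the Spearman correlation is $\rho(r,r')=\hat r^{\mathrm T}\hat r'$. If all degrees are equal, then $L_\mu$ is doubly stochastic and
$$\mathrm{cost}_p(r,\mu)=\frac1n\sum_{i,j}(L_\mu)_{ij}|r(i)-r(j)|^p,\qquad \ell(r,\mu)=\hat r^{\mathrm T}(I-L_\mu)\hat r=\frac{6\,\mathrm{cost}_2(r,\mu)}{n^2-1}.\tag{1}$$

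Let $\mathcal H_B$ consist of the distributions with equal degrees whose features have at most $B$ elements and are pairwise nested or disjoint. For $\mu\in\mathcal H_B$, some ordering $r_\mu$ makes every feature an interval. Hence every sample from $\mu$ has the consecutive ones property [2]. An interval $F$ satisfies $\sum_{i,j\in F}(i-j)^2=|F|^2(|F|^2-1)/6$, and $\mathrm{vol}=\sum_F\mu(F)|F|^2$. Therefore
$$\mathrm{cost}_p(r_\mu,\mu)\le B^p,\qquad \ell(r_\mu,\mu)\le B^2/n^2 .\tag{2}$$

## 3 Two requirements on an ordering algorithm

For given $n$ and $m$, an *algorithm* $\mathcal A$ assigns a probability distribution on orderings to each data matrix. It may use the names of the objects and any fixed expert information, and it may select or reweight features.

The first requirement is accuracy, measured on the whole input. The algorithm has *regret at most* $t$ if, for every $X$,
$$\mathbb E\,\ell(\mathcal A(X),\mu_X)\le\min_r\ell(r,\mu_X)+t .$$
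It has *$p$-SUM ratio at most* $K$ if $\mathbb E\,\mathrm{cost}_p(\mathcal A(X),\mu_X)\le K\min_r\mathrm{cost}_p(r,\mu_X)$ for every $X$.

The second requirement is stability. A *run on* $\mu$ draws $m$ independent features from $\mu$ and applies $\mathcal A$. If $r,r'$ are the outputs of two independent runs, we put
$$\mathrm{stab}(\mathcal A,\mu)=\big(\mathbb E\,\rho(r,r')^2\big)^{1/2}.$$
Squaring ensures that reversal of an ordering is not penalized. A run on $\mu_X$ applies $\mathcal A$ to a bootstrap resample of the rows of $X$, so we call $\mathrm{stab}(\mathcal A,\mu_X)$ the *bootstrap stability* at $X$.

Two simple algorithms serve as benchmarks.

**Proposition 3.1** *An algorithm that always returns the expert ordering has stability $1$ and $p$-SUM ratio at most $(n-1)^p$. An algorithm that returns the expert ordering with probability $t$, and a minimizer of $\ell(\cdot,\mu_X)$ otherwise, has regret at most $t$ and stability at least $t$ on every $\mu$.*

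*Proof* Distinct objects are at distance between $1$ and $n-1$ in every ordering, which gives the first claim. For the second, the loss lies in $[0,1]$, and both runs return the expert ordering with probability at least $t^2$. □

For comparison, the method of [18] sorts the second eigenvector of
$$cL_{\mu_X}+(1-c)\big(v_0v_0^{\mathrm T}+\tfrac12v_1v_1^{\mathrm T}\big),$$
where the unit vector $v_0$ is proportional to $D^{1/2}e$ and $v_1$ encodes the expert ordering. Theorem 6.1 of [18] gives positive eigengaps for all data when $c<1/3$.

Now let $n\ge6$ be even, let the expert ordering be the identity, and take the $n/2$ features $\{i,n+1-i\}$. Then $L_{\mu_X}$ is a projection of rank $n/2$ that annihilates $v_1$. On $v_0^\perp$, the mixed matrix has the eigenvalue $(1-c)/2$ at $v_1$, the eigenvalue $c$ on a space of dimension $n/2-1$, and otherwise only zeros. For $c<1/3$ the output has loss $1$, although loss $3/(n^2-1)$ is possible. For $c\ge1/3$ the second and third eigenvalues coincide.

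This example does not constrain other algorithms, which could simply sort the pairs by their first members. A general lower bound needs data that are adapted to the algorithm.

## 4 Elements of topology and linear algebra

Let $G=\mathbb F_2^k$ with $k\ge1$. The join $\Omega_N=G^{*(N+1)}$ consists of the formal combinations $z=(t_0g_0,\dots,t_Ng_N)$ with $g_l\in G$, $t_l\ge0$ and $\sum_lt_l=1$, where $g_l$ is ignored if $t_l=0$. It is an $(N-1)$-connected finite complex [17]. The group acts freely on it: $h+z$ is obtained by adding $h$ to every $g_l$.

Our first tool combines Brouwer's fixed point theorem with the Borsuk–Ulam theorem for $G$, which is due to Özaydin and to Volovikov [24]. The argument is a standard use of characteristic classes, and we include it to obtain the exact form needed.

**Lemma 4.1** *Let $s\ge2$ and $N=s(2^k-1)$. Let $f_\delta:\Omega_N\times[0,1]^k\to\mathbb R^s$, for $\delta\in G\setminus\{0\}$, and $\psi:\Omega_N\times[0,1]^k\to[0,1]^k$ be continuous. Suppose that for all $h\in G$,*
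$$f_\delta(h+z,\theta)=(-1)^{\delta\cdot h}f_\delta(z,\theta),\qquad\psi(h+z,\theta)=\psi(z,\theta).$$
*Then there is a point $(z,\theta)$ at which every $f_\delta$ vanishes and $\psi(z,\theta)=\theta$.*

*Proof* We use cohomology with coefficients in $\mathbb F_2$; the standard facts can be found in [13,20]. Extend the maps to $\theta\in Q=[-1,2]^k$ by clipping each coordinate to $[0,1]$. Put $\bar\Omega=\Omega_N/G$, $Z=\bar\Omega\times Q$ and $Z_0=\bar\Omega\times\partial Q$.

The characters $(-1)^{\delta\cdot h}$ with $\delta\ne0$, each taken $s$ times, define a vector bundle of rank $N$ over $\bar\Omega$. The map $f=(f_\delta)$ is a section of its pullback to $Z$. The top Stiefel–Whitney class $w\in H^N(\bar\Omega)$ of the bundle is the image of
$$\prod_{\delta\ne0}(\delta_1\alpha_1+\dots+\delta_k\alpha_k)^s\in H^*(BG)=\mathbb F_2[\alpha_1,\dots,\alpha_k].$$
This polynomial is nonzero. Since $\Omega_N$ is $(N-1)$-connected, $H^N(BG)\to H^N(\bar\Omega)$ is injective, so $w\neq0$. If $\iota$ generates $H^k(Q,\partial Q)$, the Künneth formula gives $w\times\iota\ne0$ in $H^{N+k}(Z,Z_0)$.

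Suppose that the conclusion fails. Then the open sets $U=\{f\ne0\}$ and $U'=\{\psi\ne\theta\}$ cover $Z$, and $Z_0\subseteq U'$. The pullback of $w$ vanishes on $U$, so it lifts to $H^N(Z,U)$.

The maps $\theta-\tau\psi$, for $0\le\tau\le1$, form a homotopy of maps $(Z,Z_0)\to(\mathbb R^k,\mathbb R^k\setminus\{0\})$. At $\tau=0$ the generator of $H^k(\mathbb R^k,\mathbb R^k\setminus\{0\})$ pulls back to $1\times\iota$. At $\tau=1$ the map is nonzero on all of $U'$. Hence $1\times\iota$ lifts to $H^k(Z,U')$.

The cup product of the two lifts maps to $w\times\iota$. But it lies in $H^{N+k}(Z,U\cup U')=0$, a contradiction. □

The second tool forces a matrix of low rank to be diagonal, using few equations. For a matrix $H$ indexed by $G\times G$, write $H^{(\delta)}=(H_{\xi,\xi+\delta})_{\xi\in G}$.

**Lemma 4.2** *For every integer $\kappa\ge0$ there are real $(2\kappa+1)\times2^k$ matrices $S_\delta$, $\delta\in G\setminus\{0\}$, with the following property. If $H$ is real symmetric, has rank at most $\kappa$, and satisfies $S_\delta H^{(\delta)}=0$ for all $\delta\ne0$, then $H$ is diagonal.*

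*Proof* We count dimensions of semialgebraic sets [6]. For nonempty $\Delta\subseteq G\setminus\{0\}$, let $\mathcal M_\Delta$ be the set of symmetric matrices of rank at most $\kappa$ with $\{\delta\ne0:H^{(\delta)}\ne0\}=\Delta$.

Such a matrix has an invertible principal submatrix $H_{JJ}$ with $|J|=\operatorname{rank}H$. It is determined by the rows in $J$, since $H=H_{J\cdot}^{\mathrm T}H_{JJ}^{-1}H_{J\cdot}$. Each row is supported on $|\Delta|+1$ prescribed positions, and there are finitely many choices of $J$. Thus
$$\dim\mathcal M_\Delta\le\kappa(|\Delta|+1)\le2\kappa|\Delta| .$$

Let $\mathcal S$ be the space of all tuples $(S_\delta)$. For fixed $H\in\mathcal M_\Delta$, the equations $S_\delta H^{(\delta)}=0$ define a subspace of $\mathcal S$ of codimension $(2\kappa+1)|\Delta|$. The set of solution pairs in $\mathcal M_\Delta\times\mathcal S$ therefore has dimension less than $\dim\mathcal S$, and so does its projection to $\mathcal S$. Any tuple outside these finitely many projections has the required property. □

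## 5 Lower bound framework

We construct a family of distributions with two parameters. The first divides the objects into many small groups, labelled by elements of $G$. It will be chosen so that the reproducible part of the output, as seen on the groups, consists of a few Walsh functions of the labels. The second parameter merges groups along a few coordinates, so that these functions average out. The output changes whenever either parameter does, and Lemma 4.1 lets us make both choices simultaneously.

### 5.1 Construction of the data

Fix integers $q\ge1$ and $n\ge128q^2$. Choose $k\ge1$ such that $b=n/2^k$ lies in $[64q^2,128q^2)$, and put
$$N=2q(2^k-1),\qquad B_q=2^{q+7}q^2 .$$

A point $z\in\Omega_N$ cuts $[0,n]$ into consecutive intervals of lengths $nt_0,\dots,nt_N$, with labels $g_0,\dots,g_N$. Let $T_{ig}$ be the length of the part of $[i-1,i]$ with label $g$. The $n\times2^k$ matrix $T=T(z)$ is continuous in $z$, and its rows sum to $1$. Call object $i$ *whole* if $T_{ig}=1$ for some $g$. There are at most $N$ cuts, so at least $n-N$ objects are whole.

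Given $\theta\in[0,1]^k$ and a level $u\in[0,1)$, put $J_u=\{j:\theta_j>u\}$. Divide $G$ into *classes* of labels that agree in all coordinates outside $J_u$. For each class $\gamma$ let
$$F_\gamma=\{i:\ T_{ig}>(1+u)/2\text{ for some }g\in\gamma\}.$$
These sets are disjoint. Let $\Pi_u$ be the partition of $[n]$ into the nonempty sets $F_\gamma$ and the remaining singletons. Define $\mu(z,\theta)\in\mathcal P$ by giving $F$ probability proportional to
$$\frac1{|F|}\,\mathrm{Leb}\{u\in[0,1):F\in\Pi_u\}.$$

We record three properties.

1. *Continuity and invariance.* The partitions for $(z,\theta)$ and $(z',\theta')$ agree unless $u$ lies between some $\theta_j$ and $\theta_j'$, or between some $2T_{ig}-1$ and $2T'_{ig}-1$. Hence $\mu(z,\theta)$ is continuous. Adding $h$ to all labels permutes the classes, so $\mu(h+z,\theta)=\mu(z,\theta)$.
2. *Nested features.* As $u$ increases, $J_u$ shrinks and the threshold rises, so $\Pi_u$ becomes finer. Any two features are therefore nested or disjoint.
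3. *Equal degrees.* The projection $P_u=\sum_{F\in\Pi_u}\mathbf 1_F\mathbf 1_F^{\mathrm T}/|F|$ is doubly stochastic, and $W_\mu$ is proportional to $\int_0^1P_u\,du$. Thus all degrees are equal and
$$L_{\mu(z,\theta)}=\int_0^1P_u\,du .\tag{3}$$

### 5.2 Theoretical analysis of the construction

The results are organized as follows:

- Theorem 5.1 is the basic inequality, for any random vector whose law depends continuously on the data distribution.
- Theorem 5.2 applies it to ordering algorithms, for every number of features.
- Theorem 5.4 gives the trade-off between regret and bootstrap stability.
- Theorem 5.5 gives the threshold for approximation ratios.

**Theorem 5.1** *Let $q\ge1$ and $n\ge128q^2$ be integers. Let $\mathcal V\subset\mathbb R^n$ be a finite set of vectors with $e^{\mathrm T}x=0$, $\|x\|_2\le1$ and $\|x\|_\infty^2\le3/n$. Let $\mu\mapsto\pi_\mu$ be a continuous map from $\mathcal P$ to the probability distributions on $\mathcal V$. Then there is $\mu\in\mathcal H_{B_q}$ such that independent $x,x'\sim\pi_\mu$ satisfy*
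$$\big(\mathbb E(x^{\mathrm T}x')^2\big)^{1/2}\le\mathbb E\,x^{\mathrm T}(I-L_\mu)x+\frac2{\sqrt q}.$$

*Proof* **Choice of the parameters.** Let $Y=Y(z)$ be the matrix with columns $y_\xi$, $\xi\in G$, given by
$$y_\xi(i)=n^{-1/2}\sum_gT_{ig}(-1)^{\xi\cdot g}.$$
Then $y_0=e/\sqrt n$ and $y_\xi(h+z)=(-1)^{\xi\cdot h}y_\xi(z)$. With $x\sim\pi_{\mu(z,\theta)}$, define
$$\Gamma=Y^{\mathrm T}\,\mathbb E[xx^{\mathrm T}]\,Y,\qquad H=(\Gamma-I/q)_+ ,$$
where the subscript replaces negative eigenvalues by zero. Both matrices are positive semidefinite and continuous in $(z,\theta)$.

Replacing $z$ by $h+z$ conjugates $\Gamma$, and hence $H$, by $\mathrm{diag}((-1)^{\xi\cdot h})$. This multiplies $H^{(\delta)}$ by $(-1)^{\delta\cdot h}$ and fixes the diagonal of $H$.

Take the matrices $S_\delta$ of Lemma 4.2 with $\kappa=q-1$. For $\xi\ne0$, let $j(\xi)$ be the index of its first nonzero coordinate. The maps
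$$f_\delta=\big(e^{\mathrm T}y_\delta,\ S_\delta H^{(\delta)}\big)\in\mathbb R^{2q},\qquad \psi_j=\min\Big\{1,\ q\sum_{\xi\ne0:\ j(\xi)=j}H_{\xi\xi}\Big\}$$
satisfy the hypotheses of Lemma 4.1 with $s=2q$. Fix a point where all $f_\delta$ vanish and $\psi=\theta$, and let $\mu=\mu(z,\theta)$.

**The features are small.** The equations $e^{\mathrm T}y_\delta=0$ say that all nontrivial Walsh coefficients of the column sums of $T$ vanish. Each column sum therefore equals $b$. Since the row sums equal $1$, we have $\|T\|_2^2\le\|T\|_1\|T\|_\infty=b$. The matrix $Y$ is $b^{-1/2}T$ times an orthogonal matrix, so
$$\operatorname{tr}\Gamma=\mathbb E\|Y^{\mathrm T}x\|_2^2\le1 .$$
At most $q-1$ eigenvalues of $\Gamma$ can exceed $1/q$. Hence $\operatorname{rank}H\le q-1$, and $H$ is diagonal by Lemma 4.2. It has at most $q-1$ nonzero entries, so at most $q-1$ coordinates of $\theta=\psi$ are positive. Thus $|J_u|\le q-1$ for every $u$.

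Fix a level $u$. For a class $\gamma$ put $\tau_\gamma(i)=\sum_{g\in\gamma}T_{ig}$. The entries of $\tau_\gamma$ sum to $b_u=2^{|J_u|}b$, and they exceed $1/2$ on $F_\gamma$. Therefore $|F_\gamma|<2b_u\le2^qb<B_q$, and $\mu\in\mathcal H_{B_q}$.

**The class averages are not reproducible.** For symmetric $A$, define the seminorm
$$\|A\|_\pi=\big(\mathbb E(x^{\mathrm T}Ax')^2\big)^{1/2}.$$
Our goal is to bound $\|I\|_\pi$. Let $\Xi_u$ be the set of $\xi\in G$ that vanish on $J_u$. Orthogonality of characters gives
$$R_u:=\sum_{\xi\in\Xi_u}y_\xi y_\xi^{\mathrm T}=\frac1{b_u}\sum_\gamma\tau_\gamma\tau_\gamma^{\mathrm T}.$$

Since $x\perp y_0$, the column of $\Gamma$ indexed by $0$ vanishes, and so $H_{00}=0$. If $H_{\xi\xi}\ge1/q$, then $\xi\neq0$ and $\theta_{j(\xi)}=1$. In that case $j(\xi)\in J_u$ and $\xi\notin\Xi_u$.

Let $\Gamma_u$ be the principal submatrix of $\Gamma$ on $\Xi_u$. We have $\Gamma\preceq H+I/q$, and $H$ is diagonal with entries below $1/q$ on $\Xi_u$. Hence $\Gamma_u\preceq(2/q)I$, and
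$$\|R_u\|_\pi^2=\operatorname{tr}\Gamma_u^2\le\frac2q\operatorname{tr}\Gamma_u\le\frac2q .\tag{4}$$

**The cut objects contribute little.** Both $P_u$ and $R_u$ have nonnegative entries with total sum $n$. Let $a_\gamma$ be the number of whole objects with label in $\gamma$. Then $a_\gamma\le\min(|F_\gamma|,b_u)$, so
$$\beta_\gamma:=|F_\gamma|+b_u-a_\gamma\ge\max(|F_\gamma|,b_u).$$
On the $a_\gamma^2$ ordered pairs of these objects, both matrices have entries at least $1/\beta_\gamma$. Using $a^2/\beta\ge2a-\beta$, we obtain
$$\sum_{i,j}\min\{(P_u)_{ij},(R_u)_{ij}\}\ge\sum_\gamma(3a_\gamma-|F_\gamma|-b_u)\ge3(n-N)-2n=n-3N .$$
Consequently $\sum_{i,j}|(P_u-R_u)_{ij}|\le6N$. The bound on $\|x\|_\infty$ now gives
$$\|P_u-R_u\|_\pi\le\frac{18N}n\le\frac{36q}b\le\frac9{16q}.\tag{5}$$

**Conclusion.** By (3), (4) and (5),
$$\|L_\mu\|_\pi\le\sqrt{2/q}+\frac9{16q}\le\frac2{\sqrt q}.$$
The matrix $A=I-L_\mu$ is positive semidefinite, so $(x^{\mathrm T}Ax')^2\le(x^{\mathrm T}Ax)(x'^{\mathrm T}Ax')$. Independence yields $\|A\|_\pi\le\mathbb E\,x^{\mathrm T}Ax$. The theorem follows from $\|I\|_\pi\le\|A\|_\pi+\|L_\mu\|_\pi$. □

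The continuity hypothesis places no restriction on an algorithm, because sampling supplies it.

**Theorem 5.2** *Let $q\ge1$, $n\ge128q^2$ and $m\ge1$ be integers. For every algorithm $\mathcal A$ there is $\mu\in\mathcal H_{B_q}$ such that the output $r$ of a run on $\mu$ satisfies*
$$\mathbb E\,\ell(r,\mu)\ge\mathrm{stab}(\mathcal A,\mu)-\frac2{\sqrt q},\qquad\text{although}\qquad\ell(r_\mu,\mu)\le\frac{B_q^2}{n^2}.$$

*Proof* The probability of each output is a polynomial in $\mu$. Apply Theorem 5.1 to $x=\hat r$, and use (1) and (2). □

For fixed $q$, the features of $\mu$ have bounded size and the best loss is $O(n^{-2})$. Even on such data, any stability above $2/\sqrt q$ costs at least the same amount of loss.

### 5.3 Regret versus bootstrap stability

To pass to the bootstrap, we must replace $\mu$ by an empirical distribution. Features of probability about $1/m$ obstruct direct rounding, so we smooth first. Let $\omega\in\mathcal P$ be uniform, put
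$$\tilde\mu=(1-m^{-1/2})\mu+m^{-1/2}\omega ,$$
and let $\tilde X$ consist of $m$ independent features from $\tilde\mu$.

**Lemma 5.3** *Fix $n$ and $p$.*

*(a) If $m\ge4^n$, then for every $\mu$ there is an $m\times n$ data matrix $X$, with $X^{\mathrm T}X$ entrywise positive, whose bootstrap resample is within total variation distance $2^nm^{-1/4}$ of $\tilde X$.*

*(b) For $\phi\in\{\ell,\mathrm{cost}_p\}$, we have $\mathbb E\max_r|\phi(r,\mu_{\tilde X})-\phi(r,\mu)|\to0$ as $m\to\infty$, uniformly over $\mu$ with equal degrees.*

*Proof* (a) Round the numbers $m\tilde\mu(F)$ up or down to integers with sum $m$, and use these as row multiplicities. Every nonempty set occurs, because $m\tilde\mu(F)\ge2^{-n}\sqrt m\ge1$. The Kullback–Leibler divergence satisfies
$$\mathrm{KL}\big(\mu_X^{\otimes m}\,\|\,\tilde\mu^{\otimes m}\big)\le m\sum_F\frac{(\mu_X(F)-\tilde\mu(F))^2}{\tilde\mu(F)}\le\frac{4^n}{\sqrt m},$$
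and Pinsker's inequality gives the claim.

(b) We have $\mathbb E\|\mu_{\tilde X}-\mu\|_1\le(2+2^{n/2})/\sqrt m$. The distributions with equal degrees form a compact set. Each of the finitely many functions $\phi(r,\cdot)$ is bounded on $\mathcal P$ and continuous at every point of that set. The claim follows from Markov's inequality. □

**Theorem 5.4** *There is an absolute constant $C$ such that for all $n\ge2$, all $m\ge m_0(n)$ and all $t\in[0,1]$,*
$$t\ \le\ \sup_{\mathcal A}\ \min_X\ \mathrm{stab}(\mathcal A,\mu_X)\ \le\ t+\frac C{\sqrt{\log n}} .$$
*The supremum is over algorithms with regret at most $t$, and the minimum is over $m\times n$ data matrices. The bounds remain true if the minimum is restricted to matrices with a connected similarity graph.*

*Proof* The lower bound is Proposition 3.1. For the upper bound we may assume that $n$ is large, since stability is at most $1$. Put $q=\lfloor\frac12\log_2n\rfloor$, so that $n\ge128q^2$ and $B_q\le128q^2\sqrt n$.

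Apply Theorem 5.1 with $\pi_\mu$ the law of $\hat r$, where $r=\mathcal A(\tilde X)$. We obtain $\mu\in\mathcal H_{B_q}$ with
$$\mathrm{stab}(\mathcal A,\tilde\mu)\le\mathbb E\,\ell(r,\mu)+2/\sqrt q .$$
Below, $o(1)$ refers to $m\to\infty$ with $n$ fixed, and is uniform in $\mathcal A$ and $t$. Lemma 5.3(b), the regret bound and (2) give
$$\mathbb E\,\ell(r,\mu)\le\mathbb E\,\ell(r,\mu_{\tilde X})+o(1)\le\mathbb E\,\ell(r_\mu,\mu_{\tilde X})+t+o(1)\le\frac{B_q^2}{n^2}+t+o(1).$$
For the matrix $X$ of Lemma 5.3(a), the squared stabilities on $\mu_X$ and $\tilde\mu$ differ by at most $2^{n+1}m^{-1/4}$. Hence
$$\mathrm{stab}(\mathcal A,\mu_X)\le t+\frac2{\sqrt q}+\frac{B_q^2}{n^2}+o(1).$$
Since $B_q^2/n^2=O(\log^4n/n)$, it suffices to choose $m_0(n)$ so that the last term is at most $1/n$. □

Thus, in the worst case, no combination of supervision and feature selection improves on the coin toss by more than a vanishing amount.

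### 5.4 Approximation ratio versus bootstrap stability

For approximation algorithms we prove more than the absence of correlation. For $a,a'\in[n]$ put
$$\eta(a,a')=\frac{|\{i:r(i)\le a,\ r'(i)\le a'\}|}n-\frac{aa'}{n^2},\qquad \mathrm{dep}(r,r')^2=\frac1{n^2}\sum_{a,a'}\eta(a,a')^2 .$$
This is a measure of dependence in the spirit of Hoeffding [14]. It is small when the initial segments of $r$ and $r'$ overlap about as much as those of independent random orderings.

**Theorem 5.5** *There is an absolute constant $C$ with the following property. Let $p\ge1$, $2\le R\le n$ and $m\ge m_0(n,p)$. If $\mathcal A$ has $p$-SUM ratio at most $(n/R)^p$, then there is an $m\times n$ data matrix $X$, with a connected similarity graph, such that two independent runs on $\mu_X$ satisfy*
$$\mathbb E\,\mathrm{dep}(r,r')^2\le\frac C{\log R},\qquad\mathbb E\,\rho(r,r')^2\le\frac C{\log R}.$$

*Proof* Both expectations are at most $1$, so we may assume that $R$ is large. Put $q=\lfloor\frac12\log_2R\rfloor$ and $K=(n/R)^p$. Then $n\ge R\ge128q^2$. The vectors
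$$x^{r,a}(i)=n^{-1/2}\big(\mathbf 1[r(i)\le a]-a/n\big)$$
satisfy the conditions of Theorem 5.1, and $(x^{r,a})^{\mathrm T}x^{r',a'}=\eta(a,a')$.

Let $\pi_\mu$ be the law of $x=x^{r,a}$, where $r=\mathcal A(\tilde X)$ and $a$ is independent and uniform on $[n]$. Averaging $(x(i)-x(j))^2$ over $a$ gives $|r(i)-r(j)|/n^2$. For equal degrees,
$$x^{\mathrm T}(I-L_\mu)x=\tfrac12\sum_{i,j}(L_\mu)_{ij}(x(i)-x(j))^2 .$$
By (1), Theorem 5.1 therefore provides $\mu\in\mathcal H_{B_q}$ such that two runs on $\tilde\mu$ satisfy
$$\big(\mathbb E\,\mathrm{dep}(r,r')^2\big)^{1/2}\le\frac{\mathbb E\,\mathrm{cost}_1(r,\mu)}{2n}+\frac2{\sqrt q}.\tag{6}$$

Lemma 5.3(b), the approximation guarantee and (2) give
$$\mathbb E\,\mathrm{cost}_p(r,\mu)\le KB_q^p+(K+1)\,o(1)\le2KB_q^p$$
for $m\ge m_0(n,p)$. By Jensen's inequality, $\mathbb E\,\mathrm{cost}_1(r,\mu)\le2nB_q/R$. The right side of (6) is thus at most
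$$\frac{128q^2}{\sqrt R}+\frac2{\sqrt q}=O\Big(\frac1{\sqrt{\log R}}\Big).$$
Passing to the matrix $X$ of Lemma 5.3(a) changes $\mathbb E\,\mathrm{dep}^2$ by at most $2^{n+1}m^{-1/4}$, which is at most $1/n$ for large $m$. This proves the first bound.

Finally, $\sum_ax^{r,a}=-\sqrt{(n^2-1)/12}\;\hat r$. Hence
$$|\rho(r,r')|=\frac{12}{n^2-1}\Big|\sum_{a,a'}\eta(a,a')\Big|\le16\,\mathrm{dep}(r,r'),$$
which gives the second bound. □

For fixed $p$, a ratio of $o(n^p)$ therefore forces the worst-case stability to tend to zero. By Proposition 3.1, the ratio $n^p$ is compatible with stability $1$.

## 6 Related work

Positive results on stability rely on an eigengap or on a model for the data. Mavroeidis and Bingham [18] create an eigengap through supervision. Peng and Yoshida [22] bound the average sensitivity of spectral clustering in terms of Laplacian eigenvalues. Natik and Smith [21] and Issartel et al. [16] recover latent orderings under structural assumptions. Our results describe what can be guaranteed without such assumptions.

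Among negative results, Ben-David et al. [3] show that symmetric optima make clustering unstable, for algorithms that converge to the optimum. Meulemans et al. [19] prove that no continuous rule depending only on the current planar point set approximates its principal component objective within a bounded factor. Our bounds concern permutations, allow any ratio below the trivial order of growth, and force the outputs to be nearly independent.

The closest work in method is on global stability and list replicability. The idea of locating a hard distribution by applying a topological theorem to the output law comes from Chase et al. [8]; see also Dixon et al. [10]. Borsuk–Ulam and sphere covering arguments appear in [5,7]. These results bound the probability that two runs return the same output, or the length of a list containing the output. Such a bound leaves open whether the outputs are close, and a metric version is suggested as a research direction in [8]. Theorem 5.4 gives an asymptotically exact metric result for orderings.

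Replicability with shared randomness [15] is a different requirement, as is sensitivity in earth mover's distance, for which Fleming and Yoshida [11] prove lower bounds. Both allow the two runs to be coupled.

Our tools also have precedents. The labelled cuts of Sect. 5.1 are the usual configuration space for necklace splitting [1,17]. Parametrized Borsuk–Ulam theorems for elementary abelian groups appear in [4]. Testing each diagonal of a low-rank matrix separately, as in Lemma 4.2, is the idea behind Roth's array codes [23].

## 7 Discussion

We have shown that, for many objects and sufficiently many features, the best worst-case bootstrap stability is asymptotically equal to the permitted regret. Moreover, any fixed positive stability forces a $p$-SUM ratio of the trivial order $n^p$.

These are worst-case statements, and the hard data depend on the algorithm. They are consistent with the gains reported in [18] on fossil and newsgroup data. They show that a guarantee beyond the coin toss needs a further ingredient, such as structure in the data, agreement between the expert and the data, or randomness shared between runs. We resample features so that both runs order the same objects. The resampling of objects, which [18] uses to estimate a perturbation matrix, is covered as an internal step of an algorithm but not as a measure of stability.

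Two quantitative questions remain open. We do not know whether the error terms $1/\sqrt{\log n}$ and $1/\log R$ have the optimal order. Also, Theorem 5.2 holds for every $m$, but our passage to the bootstrap of a fixed matrix uses exponentially many features. It would be useful to know whether polynomially many suffice in Theorems 5.4 and 5.5.
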